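\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\vA}{{\boldsymbol A}}
\newcommand{\vQ}{{\boldsymbol Q}}
\newcommand{\vX}{{\boldsymbol X}}
\newcommand{\va}{{\boldsymbol a}}
\newcommand{\vb}{{\boldsymbol b}}
\newcommand{\vg}{{\boldsymbol g}}
\newcommand{\vu}{{\boldsymbol u}}
\newcommand{\vv}{{\boldsymbol v}}
\newcommand{\vw}{{\boldsymbol w}}
\newcommand{\vx}{{\boldsymbol x}}
\newcommand{\vy}{{\boldsymbol y}}
\newcommand{\vz}{{\boldsymbol z}}
\newcommand{\vxi}{{\boldsymbol \xi}}
\newcommand{\zero}{{\boldsymbol 0}}
\newcommand{\one}{{\boldsymbol 1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
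\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The Optimal Condition Number for ReLU Networks of Arbitrary Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ReLU layer from $\R^n$ to $\R^m$ has bi-Lipschitz condition number at least $\sqrt2$, and it is never injective when $m<2n$. We study the smallest condition number $\beta^*_{n,m}$ among ReLU networks of any depth whose last layer has $m>n$ neurons. With $\kappa=\lceil m/(m-n)\rceil$, we prove that $\beta^*_{n,m}=\sqrt{\kappa}$ whenever $\kappa$ is a prime power or $m-n$ divides $m$. In the remaining cases the formula is correct within a factor $\sqrt{12/11}$. In particular, the optimum jumps from $\sqrt2$ to $\sqrt3$ as soon as $m<2n$, and it equals $\sqrt{n+1}$ for $m=n+1$. Two layers attain $\sqrt\kappa$. The lower bound holds for every Lipschitz map into the nonnegative orthant, and comes from a coincidence theorem of topological Tverberg type. In the same cases, $1/\sqrt\kappa$ is the exact noise level from which on no continuous, nonnegative, unit-norm representation of the sphere can be decoded with nontrivial worst-case error.
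\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem Setup}\label{sec: setup}
Each layer of a neural network holds a representation of the input. If the activation is the Rectified Linear Unit (ReLU)
\[
\sigma(t):=\max(0,t),
\]
this representation is nonnegative, which forces some distortion of distances. Xia and Zhou \cite{XZ} found the least possible distortion for a single layer. Later layers have more freedom, because they can use nonlinear features computed before them. This leads to the question studied here: \emph{how faithfully can a layer of $m$ neurons, at any depth in any network, represent the metric of $\R^n$?}

A ReLU network of depth $D$ with $m$ output neurons is a map
\begin{equation}\label{eqn: network}
F=T_D\circ\cdots\circ T_1:\R^n\to\R^m,\qquad T_l(\vv)=\sigma(\vA_l\vv+\vb_l),
\end{equation}
with arbitrary weights, biases and hidden widths. For any map $F$ between subsets of Euclidean spaces, set
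\[
\cL_F:=\inf_{\vx\neq\vy}\frac{\|F(\vx)-F(\vy)\|_2}{\|\vx-\vy\|_2},\qquad
\cU_F:=\sup_{\vx\neq\vy}\frac{\|F(\vx)-F(\vy)\|_2}{\|\vx-\vy\|_2}.
\]
The condition number of $F$ is $\beta_F:=\cU_F/\cL_F$, with $\beta_F:=\infty$ if $\cL_F=0$. For $D=1$ this is the condition number of \cite{XZ}. Our object of study is
\[
\beta^*_{n,m}:=\inf\{\beta_F\ :\ F:\R^n\to\R^m\text{ is a ReLU network of any depth}\}.
\]
The map from the input to a hidden layer is itself of the form \eqref{eqn: network}. A lower bound on $\beta^*_{n,m}$ therefore applies to the representation held in every layer of width $m$. We consider three questions.
\begin{enumerate}[(i)]
\item How does $\beta^*_{n,m}$ depend on the width $m$?
\item Which networks attain it, and how deep must they be?
\item Does the obstruction remain for bounded inputs and arbitrary decoders?
\end{enumerate}

\subsection{Related Works}
The invertibility of one ReLU layer was studied by Bruna, Szlam and LeCun \cite{BSL} and by Puthawala et al.\ \cite{PKLDH}. The latter showed that an injective layer needs $m\geq2n$. Freeman and Haider \cite{FH} determined the lower Lipschitz constant of a layer within a factor of two. Xia and Zhou \cite[Theorems 2.1 and 2.2]{XZ} proved that
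\begin{equation}\label{eqn: XZ}
\beta_F\geq\sqrt2\qquad\text{for }D=1,
\end{equation}
and that a Gaussian layer without bias has $\beta_F\leq\sqrt2+\delta$ with high probability once $m\geq C_\delta n$. At $m=2n$, equality in \eqref{eqn: XZ} holds for the concatenated ReLU $\vx\mapsto(\sigma(\vx),\sigma(-\vx))$ of \cite{CReLU}; see the computation in \cite[Section 3.1]{FH}. The case $D=1$ is thus understood: the optimum is $\sqrt2$ for $m\geq 2n$ and infinite otherwise.

For deep networks, precise results are available for random weights. Stojnic \cite{Stojnic} bounded the expansion needed for injectivity, and Xie \cite{Xie} determined the sharp threshold for one Gaussian layer, numerically $m/n\approx6.698$. Matzberger and Prochno \cite{MP} showed that an infinitely wide Gaussian network has condition number asymptotic to $2D/(3\pi)$, and they computed its optimal recovery error under noise. We know of no earlier result on the best condition number over all networks in the range $n<m<2n$. The proof of \eqref{eqn: XZ} compares a pair $\vx,-\vx$ and makes no use of the width.

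Our topological method is the one developed for the topological Tverberg theorem by B\'ar\'any, Shlosman and Sz\H{u}cs \cite{BSS}, \"Ozaydin \cite{Oz}, Volovikov \cite{Vol} and Sarkaria \cite{Sar}. Theorem \ref{thm: coincidence} below belongs to the family of partial coincidence theorems initiated by Cohen and Lusk \cite{CL}. Orbits on which a function attains its maximum several times are treated by Karasev and Volovikov \cite{KV}. Topological obstructions have also been applied to a different width problem for neural networks in \cite{CW}.

\subsection{Our Contributions}
For Question (i), Theorem \ref{thm: exact} gives
\begin{equation}\label{eqn: formula}
\beta^*_{n,m}=\sqrt{\Big\lceil\frac{m}{m-n}\Big\rceil}
\end{equation}
whenever the integer under the root is a prime power or $m-n$ divides $m$. This includes all $m\geq5n/4$, and the optimum is a step function of the width:
\[
\renewcommand{\arraystretch}{1.4}
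\begin{array}{c|c|c|c|c|c}
m& [2n,\infty)&[\frac32n,2n)&[\frac43n,\frac32n)&[\frac54n,\frac43n)&n+1\\ \hline
\beta^*_{n,m}&\sqrt2&\sqrt3&2&\sqrt5&\sqrt{n+1}
\end{array}
\]
For the other pairs with $m>n$ we prove \eqref{eqn: formula} only up to a factor $\sqrt{12/11}<1.045$. So the expansion by two that a single layer requires is not needed in later layers. Any expansion $1+\varepsilon$ is possible, at a cost of about $\varepsilon^{-1/2}$ that does not depend on the dimension.

For Question (ii), Theorem \ref{thm: construction} attains the right side of \eqref{eqn: formula} with two layers and no bias. Where \eqref{eqn: formula} is proved, no further depth can help, and neither can any other architecture with nonnegative outputs. Theorem \ref{thm: activation} gives the same answer for softplus, ELU, GELU and SiLU.

For Question (iii), Theorem \ref{thm: noise} treats unit inputs and normalized outputs, and assumes only continuity. It identifies the reciprocal of \eqref{eqn: formula} as the noise level at which recovery becomes impossible.

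The main idea is to replace the pair $\vx,-\vx$ by $q$ inputs with sum zero, chosen according to $F$. If $q$ is a prime power and $m>(m-n)(q-1)$, they can be chosen so that \emph{every} neuron takes its largest value on at least $q-1$ of them. By nonnegativity, the variance of the $q$ outputs is then at most $1/q$ times their mean square. This gives $\beta_F\geq\sqrt q$.

\subsection{Notations and Definitions}
We write $\R^m_+$ for the nonnegative orthant, $\Sp^{n-1}$ for the unit sphere of $\R^n$, and $\Sp^{m-1}_+:=\Sp^{m-1}\cap\R^m_+$. The vector $\one$ has all entries equal to one. For an index set $B$, the vector $\one_B$ is its indicator and $\vy_B$ is the restriction of $\vy$ to $B$. Scalar functions act on vectors coordinatewise.

Let $m>n\geq1$. A pair of integers $(q,s)$ is \emph{admissible} if $q$ is a prime power, $1\leq s\leq q-1$, and
\begin{equation}\label{eqn: admissible}
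ms>(m-n)(q-1).
\end{equation}
We define
\[
\kappa_{n,m}:=\Big\lceil\frac{m}{m-n}\Big\rceil,\qquad
\gamma_{n,m}:=\sup\Big\{\frac qs\ :\ (q,s)\text{ is admissible}\Big\},
\]
and drop the subscripts when they are clear. The pair $(2,1)$ is always admissible, so $\gamma\geq2$. Also, \eqref{eqn: admissible} gives $q-1<s\kappa$, so $\gamma\leq\kappa$.

For $G:\Sp^{n-1}\to\R^m$ and $\eta\geq0$, the optimal recovery error is defined, as in \cite{MP}, by
\[
e(G,\eta):=\inf_{\Delta:\R^m\to\R^n}\ \sup_{\vx\in\Sp^{n-1},\ \|\vxi\|_2\leq\eta}\|\vx-\Delta(G(\vx)+\vxi)\|_2 .
\]
The decoder $\Delta$ need not be continuous. The choice $\Delta\equiv\zero$ ignores the observation and shows that $e(G,\eta)\leq1$.

\subsection{Organization}
Section \ref{sec: main} states the results and deduces \eqref{eqn: formula}. Section \ref{sec: lower} derives the lower bounds from a coincidence theorem, which is proved in Section \ref{sec: topology}. Section \ref{sec: upper} constructs the networks, and Section \ref{sec: activation} treats other activations.

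\section{Main Results}\label{sec: main}

The first result uses nothing about a network except that it is Lipschitz and has nonnegative outputs.

\begin{theorem}\label{thm: lower}
Let $F:\R^n\to\R^m_+$ be Lipschitz. If $m\leq n$, then $\beta_F=\infty$. If $m>n$, then
\[
\beta_F\geq\sqrt{\gamma_{n,m}}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec: lower}.
\end{proof}

\begin{theorem}\label{thm: construction}
Let $m>n$. There exist a matrix $\vQ\in\R^{m\times n}$ with orthonormal columns and a ReLU network $F:\R^n\to\R^m_+$ of depth two, without biases, such that $\vQ^TF(\vx)=\vx$ and
\begin{equation}\label{eqn: bilip}
\|\vx-\vx'\|_2\leq\|F(\vx)-F(\vx')\|_2\leq\sqrt{\kappa_{n,m}}\cdot\|\vx-\vx'\|_2
\end{equation}
for all $\vx,\vx'\in\R^n$. Its first layer has at most $2n+2^{\kappa}(m-n)$ neurons. If $m<2n$, one may instead take a network of depth $\kappa+1$ with at most $2n$ neurons in every layer.
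\end{theorem}
\begin{proof}
See Section \ref{sec: upper}.
\end{proof}

Comparing the two bounds gives our main theorem.

\begin{theorem}\label{thm: exact}
Let $m>n$. If $\kappa_{n,m}$ is a prime power or $m-n$ divides $m$, then $\gamma_{n,m}=\kappa_{n,m}$ and
\[
\beta^*_{n,m}=\sqrt{\kappa_{n,m}}.
\]
In all cases,
\begin{equation}\label{eqn: sandwich}
\max\Big\{\frac{m}{m-n},\ \frac{11}{12}\,\kappa_{n,m}\Big\}\leq\gamma_{n,m}\leq(\beta^*_{n,m})^2\leq\kappa_{n,m}.
\end{equation}
\end{theorem}
\begin{proof}
The last two inequalities are Theorems \ref{thm: lower} and \ref{thm: construction}. Put $k:=m-n$, and note that $m>k(\kappa-1)$.

For a prime $q$, let $s:=\lfloor k(q-1)/m\rfloor+1$. Since $k<m$, we have $s\leq q-1$, so $(q,s)$ is admissible. Letting $q\to\infty$ gives $\gamma\geq m/k$. In particular, $\gamma=\kappa$ if $k$ divides $m$. If $\kappa$ is a prime power, then $(\kappa,1)$ is admissible, and again $\gamma=\kappa$.

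It remains to show $\gamma\geq11\kappa/12$ when $\kappa$ is not a prime power. If $\kappa\geq12$, this follows from $\gamma\geq m/k>\kappa-1$. Otherwise $\kappa=6$ or $\kappa=10$, and we use the admissible pair $(11,2)$ or $(19,2)$, respectively.
\end{proof}

\begin{remark}
By \eqref{eqn: sandwich}, we always have $\lceil(\beta^*_{n,m})^2\rceil=\kappa_{n,m}$. We do not know whether \eqref{eqn: formula} holds without exception. The smallest case not covered is $(n,m)=(9,11)$, where we obtain $11/2\leq(\beta^*_{9,11})^2\leq6$. Prime powers enter for the same reason as in the topological Tverberg theorem, which is false for other numbers of parts \cite{MW,Frick}.
\end{remark}

\begin{remark}
In contrast with \cite{XZ}, Gaussian weights are far from optimal for $m<2n$. This follows from a standard count of active neurons. Suppose that the last layer has no bias and has i.i.d.\ standard Gaussian weights, independent of the earlier layers. Condition on those layers and fix an input at which their output is nonzero; if there is none, $F$ is constant. The $m$ pre-activations at this input are almost surely nonzero, with independent uniform signs. If fewer than $n$ are positive, $F$ maps a neighborhood of the input continuously into a space of dimension less than $n$, so it is not injective. By symmetry and Hoeffding's inequality,
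\[
\mathbb P(\beta_F=\infty)\geq\max\Big\{\frac12,\ 1-\exp\Big(-\frac{(2n-m)^2}{2m}\Big)\Big\}.
\]
\end{remark}

Theorem \ref{thm: lower} uses inputs of large norm to make the biases negligible. The next theorem shows that the same obstruction is present on a compact set. It applies to $G=F/\|F\|_2$ for every ReLU network $F$, with any biases, that does not vanish on $\Sp^{n-1}$.

\begin{theorem}\label{thm: noise}
Let $m>n$.
\begin{enumerate}[(a)]
\item For every continuous $G:\Sp^{n-1}\to\Sp^{m-1}_+$ there is $\vz\in\R^m$ such that
\begin{equation}\label{eqn: hull}
\zero\in\conv\big\{\vx\in\Sp^{n-1}\ :\ \|G(\vx)-\vz\|_2\leq\gamma^{-1/2}\big\}.
\end{equation}
Consequently, $e(G,\eta)=1$ for all $\eta\geq\gamma^{-1/2}$, and $\cL_G\leq\gamma^{-1/2}$.
\item If $F$ is a network from Theorem \ref{thm: construction} and $G:=F/\|F\|_2$ on $\Sp^{n-1}$, then $e(G,\eta)\leq\eta\sqrt\kappa$ for all $\eta\geq0$, and $\cL_G\geq\kappa^{-1/2}$.
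\end{enumerate}
In particular, suppose that $\kappa$ is a prime power or that $m-n$ divides $m$. Then a continuous $G:\Sp^{n-1}\to\Sp^{m-1}_+$ with $e(G,\eta)<1$ exists if and only if $\eta<\kappa^{-1/2}$.
\end{theorem}
\begin{proof}
Part (a) is proved in Section \ref{sec: lower}, and part (b) in Section \ref{sec: upper}.
\end{proof}

\begin{remark}
Without normalization, a large bias makes a ReLU layer isometric on a ball. Part (a) shows how large the activations must then be. Let $m\geq n$, let $F$ be a continuous map from the sphere of radius $R$ to $\R^m_+$, and let $M:=\max\|F\|_2>0$. Apply (a) to the map
\[
\vx\longmapsto\frac1M\Big(F(R\vx),\ \sqrt{M^2-\|F(R\vx)\|_2^2}\Big)\in\Sp^m_+ .
\]
Its lower Lipschitz constant is at least $R\,\cL_F/M$. Hence $M\geq R\,\cL_F\sqrt{\gamma_{n,m+1}}$.
\end{remark}

Finally, the usual smooth substitutes for ReLU lead to the same bounds. We call a Lipschitz function $\varphi:\R\to\R$ a \emph{rectifier} if $\varphi-\sigma$ is bounded and
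\[
\lim_{T\to\infty}\ \operatorname*{ess\,sup}_{|t|\geq T}|(\varphi-\sigma)'(t)|=0 .
\]
Softplus, ELU, GELU and SiLU are rectifiers.

\begin{theorem}\label{thm: activation}
Let $\varphi$ be a rectifier. Theorem \ref{thm: exact} remains true if $\sigma$ is replaced by $\varphi$ in \eqref{eqn: network} and in the definition of $\beta^*_{n,m}$. It also remains true if the infimum is then restricted to depth two.
\end{theorem}
\begin{proof}
See Section \ref{sec: activation}.
\end{proof}

\section{A Coincidence Theorem and Proofs of Theorems \ref{thm: lower} and \ref{thm: noise}(a)}\label{sec: lower}

Both lower bounds follow from one statement about arbitrary continuous maps. For $R>0$, consider the sphere of $q$-tuples
\[
\Sigma_R:=\Big\{\vX=(\vx_1,\dots,\vx_q)\in(\R^n)^q\ :\ \frac1q\sum_{j=1}^q\|\vx_j\|_2^2=R^2\Big\}.
\]
We call a continuous map $\Phi:\Sigma_R\to\R^n$ a \emph{center} if it is invariant under permutations of $\vx_1,\dots,\vx_q$, and $\Phi(\vx,\dots,\vx)$ is a positive multiple of $\vx$ whenever $\|\vx\|_2=R$. The basic example is $\Phi(\vX)=\sum_j\vx_j$.

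\begin{theorem}\label{thm: coincidence}
Let $m>n$ and let $(q,s)$ be admissible. Let $F=(F_1,\dots,F_m):\R^n\to\R^m$ be continuous, and let $\Phi$ be a center on $\Sigma_R$. Then there is $\vX\in\Sigma_R$ such that $\Phi(\vX)=\zero$ and
\begin{equation}\label{eqn: ties}
\#\Big\{j\ :\ F_i(\vx_j)=\max_{1\leq l\leq q}F_i(\vx_l)\Big\}\geq q-s\qquad\text{for every }i=1,\dots,m.
\end{equation}
\end{theorem}
\begin{proof}
See Section \ref{sec: topology}.
\end{proof}

Nonnegativity turns these ties into a metric inequality.

\begin{lemma}\label{lem: ties}
If $F$ takes values in $\R^m_+$ and $\vX$ satisfies \eqref{eqn: ties}, then
\[
\Big\|\frac1q\sum_{j=1}^qF(\vx_j)\Big\|_2^2\geq\Big(1-\frac sq\Big)\cdot\frac1q\sum_{j=1}^q\|F(\vx_j)\|_2^2 .
\]
\end{lemma}
\begin{proof}
Fix $i$. Let $M$ be the maximum and $\mu$ the mean of the numbers $a_j:=F_i(\vx_j)\geq0$. By \eqref{eqn: ties}, $\mu\geq(1-s/q)M$. Since $a_j^2\leq Ma_j$, we get
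\[
\mu^2\geq\Big(1-\frac sq\Big)M\mu\geq\Big(1-\frac sq\Big)\cdot\frac1q\sum_{j=1}^qa_j^2 .
\]
Summing over $i$ proves the lemma.
\end{proof}

We also use the variance identity. For weights $\lambda_j\geq0$ with sum one and $\bar\vy:=\sum_j\lambda_j\vy_j$,
\begin{equation}\label{eqn: variance}
\frac12\sum_{j,l}\lambda_j\lambda_l\|\vy_j-\vy_l\|_2^2
=\sum_j\lambda_j\|\vy_j\|_2^2-\|\bar\vy\|_2^2
=\min_{\vz}\sum_j\lambda_j\|\vy_j-\vz\|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm: lower}]
We may assume $\cL_F>0$. Suppose first that $m\leq n$. After appending zero coordinates, $F$ is a bi-Lipschitz map from $\R^n$ into $\R^n_+$. Its image is closed by completeness and open by invariance of domain. It is therefore all of $\R^n$, a contradiction.

Now let $m>n$. Fix an admissible pair $(q,s)$ and $R>0$. Apply Theorem \ref{thm: coincidence} with $\Phi(\vX)=\sum_j\vx_j$. The resulting points have mean zero and mean square $R^2$. By \eqref{eqn: variance} and Lemma \ref{lem: ties},
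\[
\begin{aligned}
\cL_F^2R^2=\frac{\cL_F^2}{2q^2}\sum_{j,l}\|\vx_j-\vx_l\|_2^2
&\leq\frac1{2q^2}\sum_{j,l}\|F(\vx_j)-F(\vx_l)\|_2^2\\
&\leq\frac sq\cdot\frac1q\sum_j\|F(\vx_j)\|_2^2
\leq\frac sq\big(\|F(\zero)\|_2+\cU_FR\big)^2 .
\end{aligned}
\]
The last step uses $\|F(\vx_j)\|_2\leq\|F(\zero)\|_2+\cU_F\|\vx_j\|_2$ and Minkowski's inequality. Dividing by $R^2$ and letting $R\to\infty$ gives $\beta_F^2\geq q/s$. Taking the supremum over admissible pairs finishes the proof.
\end{proof}

For Theorem \ref{thm: noise}(a), a small variance is not enough, because every point in \eqref{eqn: hull} must have its image near $\vz$. We arrange this with a center that gives no weight to the other points.

\begin{proof}[Proof of Theorem \ref{thm: noise}(a)]
\textbf{Step 1: Choose the center.}
Fix $\eta\in(\gamma^{-1/2},1)$ and an admissible pair with $s/q<\eta^2$. Put $c:=\sqrt{1-\eta^2}$. Extend $G$ by $F(\vx):=\|\vx\|_2\,G(\vx/\|\vx\|_2)$ and $F(\zero):=\zero$. Then $F:\R^n\to\R^m_+$ is continuous and $\|F(\vx)\|_2=\|\vx\|_2$.

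For $\vX\in\Sigma_1$, the vector $\vw:=\sum_jF(\vx_j)$ is nonzero, since its summands are nonnegative and not all zero. Define
\[
\omega_j:=\sigma\Big(\Big\langle F(\vx_j),\frac{\vw}{\|\vw\|_2}\Big\rangle-c\|\vx_j\|_2\Big),\qquad
\Phi(\vX):=\sum_{j=1}^q\omega_j\vx_j .
\]
This map is continuous and invariant under permutations. Moreover, $\Phi(\vx,\dots,\vx)=q(1-c)\vx$ for unit $\vx$. Hence $\Phi$ is a center.

\textbf{Step 2: Prove \eqref{eqn: hull}.}
Let $\vX$ be given by Theorem \ref{thm: coincidence}. By Lemma \ref{lem: ties} and the Cauchy--Schwarz inequality,
\[
\|\vw\|_2^2\geq\Big(1-\frac sq\Big)\,q\sum_j\|\vx_j\|_2^2>c^2\Big(\sum_j\|\vx_j\|_2\Big)^2 .
\]
The arguments of $\sigma$ in $\omega_1,\dots,\omega_q$ therefore have the positive sum $\|\vw\|_2-c\sum_j\|\vx_j\|_2$. So the set $J:=\{j:\omega_j>0\}$ is nonempty.

Put $\vz:=c\,\vw/\|\vw\|_2$. For $j\in J$ we have $\vx_j\neq\zero$, and $\vy_j:=\vx_j/\|\vx_j\|_2$ satisfies $\langle G(\vy_j),\vz\rangle>c^2$. Thus
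\[
\|G(\vy_j)-\vz\|_2^2\leq1-2c^2+c^2=\eta^2 .
\]
The equation $\Phi(\vX)=\zero$ reads $\sum_{j\in J}\omega_j\|\vx_j\|_2\,\vy_j=\zero$, so $\zero\in\conv\{\vy_j:j\in J\}$.

By Carath\'eodory's theorem, $n+1$ of these points suffice, with repetitions allowed. Let $\eta\downarrow\gamma^{-1/2}$ along a sequence for which the points, their convex weights and $\vz$ converge. In the limit we obtain unit vectors $\vy_0,\dots,\vy_n$, convex weights $\lambda_0,\dots,\lambda_n$ and a vector $\vz$ such that
\[
\sum_j\lambda_j\vy_j=\zero\qquad\text{and}\qquad\|G(\vy_j)-\vz\|_2\leq\gamma^{-1/2}\quad\text{for all }j .
\]
This is \eqref{eqn: hull}.

\textbf{Step 3: Derive the consequences.}
At any noise level $\eta\geq\gamma^{-1/2}$, the vector $\vz$ is a possible observation for every $\vy_j$. For any decoder $\Delta$,
\[
\sum_j\lambda_j\|\vy_j-\Delta(\vz)\|_2^2=1+\|\Delta(\vz)\|_2^2\geq1 .
\]
Hence $e(G,\eta)=1$. Finally, \eqref{eqn: variance} gives
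\[
\cL_G^2=\frac{\cL_G^2}{2}\sum_{j,l}\lambda_j\lambda_l\|\vy_j-\vy_l\|_2^2\leq\sum_j\lambda_j\|G(\vy_j)-\vz\|_2^2\leq\frac1\gamma .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm: coincidence}}\label{sec: topology}

\subsection{An Auxiliary Borsuk--Ulam Lemma}
We need a version of the lemma of \"Ozaydin and Volovikov \cite{Oz,Vol} that allows fixed points. The argument is standard in equivariant cohomology (see \cite[Chapter III]{tD} for the tools), and we include it for completeness.

\begin{lemma}\label{lem: BU}
Let $p$ be a prime and $\Gamma=(\mathbb Z/p)^r$. Let $V$ be a finite-dimensional orthogonal representation of $\Gamma$ with no nonzero fixed vector, and let $\Gamma$ act trivially on $\R^n$. Let $Y$ be a $\Gamma$-space with
\[
\widetilde H^j(Y;\Fp)=0\qquad\text{for all }j\leq N:=n-1+\dim V .
\]
Let $\iota:\Sp^{n-1}\to Y$ be a continuous map into the fixed point set, and let $\Psi:Y\to\R^n\oplus V$ be continuous, equivariant and nowhere zero. Then $\Psi\circ\iota$ takes values in $\R^n\setminus\{\zero\}$, and its degree is divisible by $p$.
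\end{lemma}
\begin{proof}
Fixed points are mapped to fixed points, which gives the first assertion. After normalization, $\Psi$ maps $Y$ to the unit sphere $S$ of $\R^n\oplus V$. Choose $\vx_0\in\Sp^{n-1}$ and put $y_0:=\iota(\vx_0)$ and $\vv_0:=\Psi(y_0)\in\Sp^{n-1}$. We write $H^*_\Gamma$ for Borel cohomology with coefficients in $\Fp$.

Stereographic projection from $\vv_0$ identifies $S$ equivariantly with the one-point compactification of $\R^{n-1}\oplus V$, and $\Sp^{n-1}$ with that of $\R^{n-1}$. The representation is $\Fp$-orientable, since $\Gamma$ has odd order when $p$ is odd. Let $\theta\in H^N_\Gamma(S,\vv_0)$ be its Thom class. The restriction of $\theta$ to
\[
H^*_\Gamma(\Sp^{n-1},\vv_0)=H^*(B\Gamma;\Fp)\otimes\widetilde H^{n-1}(\Sp^{n-1};\Fp)
\]
is $\mathrm{eu}(V)\otimes\alpha$, where $\alpha$ is a generator and $\mathrm{eu}(V)$ is the Euler class modulo $p$.

This Euler class is nonzero. Indeed, $V$ is a sum of nontrivial characters, real for $p=2$ and complex for odd $p$. Their Euler classes are nonzero linear forms in a polynomial subring $\Fp[t_1,\dots,t_r]$ of $H^*(B\Gamma;\Fp)$, and $\mathrm{eu}(V)$ is their product.

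On the other hand, the Serre spectral sequence converging to $H^*_\Gamma(Y,y_0)$ has $E_2^{i,j}=H^i(\Gamma;\widetilde H^j(Y;\Fp))$. These groups vanish for $j\leq N$, so $H^N_\Gamma(Y,y_0)=0$. Consequently,
\[
0=\iota^*\Psi^*\theta=\deg(\Psi\circ\iota)\cdot\mathrm{eu}(V)\otimes\alpha,
\]
and the degree is zero in $\Fp$.
\end{proof}

\subsection{Proof of Theorem \ref{thm: coincidence}}
\begin{proof}
We introduce slack variables that measure how far each $F_i(\vx_j)$ lies below the maximum in \eqref{eqn: ties}.

\textbf{Step 1: Define the configuration space.}
Let $K$ be the set of nonnegative $m\times q$ matrices whose entries sum to one and which have at most $s$ nonzero entries in each row. We write $\vu_1,\dots,\vu_q$ for the columns of $\vu\in K$.

The space $K$ is the join of $m$ copies of the $(s-1)$-skeleton of the simplex on $q$ vertices, one copy for each row. The reduced homology of this skeleton is concentrated in degree $s-1$, and $\Sigma_R$ is a sphere of dimension $nq-1$. By the K\"unneth formula for joins, the reduced cohomology of
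\[
Y:=\Sigma_R*K
\]
is concentrated in degree $nq+ms-1$. We write a point of $Y$ as $(\lambda,\vX,\vu)$ with $\lambda\in[0,1]$, where $\vX$ is disregarded if $\lambda=0$ and $\vu$ is disregarded if $\lambda=1$.

Write $q=p^r$, and identify $\{1,\dots,q\}$ with $\Gamma=(\mathbb Z/p)^r$. The group acts on $Y$ by translating the indices of the $\vx_j$ and the $\vu_j$. It acts in the same way on
\[
V:=\Big\{(\vv_1,\dots,\vv_q)\in(\R^m)^q\ :\ \sum_j\vv_j=\zero\Big\}.
\]
Since the action on the indices is transitive, $V$ has no nonzero fixed vector. We have $\dim V=m(q-1)$, and \eqref{eqn: admissible} is equivalent to
\[
nq+ms-1>n-1+m(q-1).
\]
Hence $Y$ satisfies the hypothesis of Lemma \ref{lem: BU}.

\textbf{Step 2: Find a zero of an equivariant map.}
Let $\Pi:(\R^m)^q\to V$ subtract from each of $q$ vectors their mean. Define
\[
\Psi(\lambda,\vX,\vu):=\Big(\lambda\Phi(\vX),\ \Pi\big((\lambda F(\vx_j)+(1-\lambda)\vu_j)_{j=1}^q\big)\Big)\in\R^n\oplus V .
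\]
This map is well defined on the join, continuous and equivariant.

For $\vx\in\Sp^{n-1}$, let $\iota(\vx)$ be the fixed point with $\lambda=1$ and $\vX=(R\vx,\dots,R\vx)$. Since $\Phi$ is a center, $\Psi(\iota(\vx))$ is a positive multiple of $(\vx,\zero)$. Thus $\Psi\circ\iota$ has degree one. By Lemma \ref{lem: BU}, $\Psi$ vanishes at some point $(\lambda,\vX,\vu)$.

\textbf{Step 3: Read off the ties.}
Suppose that $\lambda=0$. Then $\vu_1=\dots=\vu_q$, so each row of $\vu$ is constant. Each row contains a zero because $s\leq q-1$. Hence $\vu=\zero$, which is impossible in $K$.

Therefore $\lambda>0$. It follows that $\Phi(\vX)=\zero$ and that the vector
\[
\vz:=F(\vx_j)+\frac{1-\lambda}{\lambda}\,\vu_j
\]
does not depend on $j$. For each $i$ we obtain $F_i(\vx_j)\leq z_i$ for all $j$. Equality holds for at least $q-s$ indices, because the $i$-th row of $\vu$ has at most $s$ nonzero entries. This proves \eqref{eqn: ties}.
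\end{proof}

\section{Proofs of Theorems \ref{thm: construction} and \ref{thm: noise}(b)}\label{sec: upper}

The construction stores $d-1$ signed coordinates in $d$ neurons. It places them in the hyperplane
\[
E_d:=\{\vy\in\R^d\ :\ \langle\vy,\one\rangle=0\}
\]
and adds a multiple of $\one$ that makes all entries nonnegative. The following lemma shows that one ReLU layer can compute a suitable multiple. Put $c_d:=\sqrt{1-1/d}$, and let $\vv_i\in E_d$ be the orthogonal projection of the $i$-th standard basis vector. Then $\|\vv_i\|_2=c_d$, and $\langle\vv_i,\vy\rangle=y_i$ for $\vy\in E_d$.

\begin{lemma}\label{lem: shift}
For every $d\geq1$ there are vectors $\va_\tau\in E_d$, indexed by $\tau\in\{-1,1\}^d$, such that $N_d(\vy):=\sum_\tau\sigma(\langle\va_\tau,\vy\rangle)$ satisfies, for all $\vy,\vy'\in E_d$,
\begin{equation}\label{eqn: shift}
N_d(\vy)\geq\max_i(-y_i)\qquad\text{and}\qquad|N_d(\vy)-N_d(\vy')|\leq c_d\|\vy-\vy'\|_2 .
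\end{equation}
\end{lemma}
\begin{proof}
For $d=1$, take $\va_\tau=\zero$. For $d\geq2$, let $\vg$ be a standard Gaussian vector in $E_d$, and define
\[
\va_\tau:=\sqrt{2\pi}\,c_d\cdot\mathbb E\big(\vg\cdot 1_{\{\operatorname{sign}(\vg)=\tau\}}\big).
\]
Since $g_i=\langle\vg,\vv_i\rangle$, we have
\[
\sum_{\tau:\,\tau_i=-1}\va_\tau=\sqrt{2\pi}\,c_d\cdot\mathbb E\big(\vg\cdot 1_{\{\langle\vg,\vv_i\rangle<0\}}\big)=-\vv_i .
\]
As $\sigma(t)\geq t$ and $\sigma(t)\geq0$, this gives $N_d(\vy)\geq-y_i$. By Jensen's inequality on each sign pattern,
\begin{equation}\label{eqn: jensen}
N_d(\vy)\leq\sqrt{2\pi}\,c_d\cdot\mathbb E\,\sigma(\langle\vg,\vy\rangle)=c_d\|\vy\|_2 .
\end{equation}
Finally, $N_d(\vy)-N_d(\vy')\leq N_d(\vy-\vy')$ by subadditivity of $\sigma$. The Lipschitz bound now follows from \eqref{eqn: jensen}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: construction}]
\textbf{Step 1: Define the map.}
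Partition $\{1,\dots,m\}$ into $m-n$ nonempty blocks $B$, each of size at most $\kappa$. The vectors whose entries sum to zero on every block form a subspace of dimension $n$. Let the columns of $\vQ$ be an orthonormal basis of this subspace. Given functions $N_d$ that satisfy \eqref{eqn: shift}, define
\begin{equation}\label{eqn: F}
F(\vx):=\vy+\sum_BN_{|B|}(\vy_B)\,\one_B,\qquad\vy:=\vQ\vx .
\end{equation}
The first inequality in \eqref{eqn: shift} shows that $F(\vx)\in\R^m_+$. The vectors $\one_B$ are orthogonal to each other and to the range of $\vQ$. Hence $\vQ^TF(\vx)=\vx$, and with $\vy':=\vQ\vx'$,
\begin{equation}\label{eqn: pythagoras}
\|F(\vx)-F(\vx')\|_2^2=\sum_B\Big(\|\vy_B-\vy'_B\|_2^2+|B|\cdot\big|N_{|B|}(\vy_B)-N_{|B|}(\vy'_B)\big|^2\Big).
\end{equation}
Since $1+dc_d^2=d$, the term indexed by $B$ lies between $\|\vy_B-\vy'_B\|_2^2$ and $|B|\cdot\|\vy_B-\vy'_B\|_2^2$. This proves \eqref{eqn: bilip}.

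\textbf{Step 2: Realize it with two layers.}
Take $N_d$ from Lemma \ref{lem: shift}. The first layer computes $\sigma(\vx)$, $\sigma(-\vx)$ and the numbers $\sigma(\langle\va_\tau,\vy_B\rangle)$ for all $B$ and $\tau$. This takes at most $2n+2^\kappa(m-n)$ neurons. Since $\vx=\sigma(\vx)-\sigma(-\vx)$, the vector \eqref{eqn: F} is a linear function of this layer. It is nonnegative, so the activation of the second layer leaves it unchanged.

\textbf{Step 3: Realize it with narrow layers.}
Let $m<2n$, so that $\kappa\geq3$. Take instead $N_d(\vy):=\max_i\langle-\vv_i,\vy\rangle$, which also satisfies \eqref{eqn: shift}. For a block with entries $y_1,\dots,y_d$, define
\[
r_1:=0,\qquad r_{t+1}:=\sigma(r_t-y_t+y_{t+1})\quad(1\leq t<d).
\]
By induction, $r_t-y_t=\max_{i\leq t}(-y_i)$. In particular, $N_d=r_d-y_d$.

The first layer is $(\sigma(\vx),\sigma(-\vx))$. For $2\leq t\leq\kappa$, layer $t$ stores the $n+1$ nonnegative numbers $(\vx+\|\vx\|_1\one,\|\vx\|_1)$, from which $\vx$ is recovered linearly. It also stores $r_{\min(t,d)}$ for each block. Each of these layers is a bias-free ReLU layer applied to the previous one, and it has $m+1\leq2n$ neurons. Layer $\kappa+1$ outputs \eqref{eqn: F}.
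\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: noise}(b)]
Since $F(\zero)=\zero$, \eqref{eqn: bilip} gives $1\leq\|F(\vx)\|_2\leq\sqrt\kappa$ on $\Sp^{n-1}$. The bound on $e(G,\eta)$ is trivial if $\eta\sqrt\kappa\geq1$. Otherwise, write $\eta\sqrt\kappa=\sin\vartheta$ with $0\leq\vartheta<\pi/2$. For an observation $\vz=G(\vx)+\vxi$ with $\|\vxi\|_2\leq\eta$, we have
\[
\|F(\vx)\|_2\cdot\vQ^T\vz=\vx+\vxi',\qquad\|\vxi'\|_2\leq\sin\vartheta .
\]
Thus $\vQ^T\vz$ is nonzero and makes an angle of at most $\vartheta$ with $\vx$. The decoder $\Delta(\vz):=\cos\vartheta\cdot\vQ^T\vz/\|\vQ^T\vz\|_2$ therefore satisfies
\[
\|\vx-\Delta(\vz)\|_2^2\leq1-2\cos^2\vartheta+\cos^2\vartheta=\eta^2\kappa .
\]
For the last assertion, let $\vx,\vx'\in\Sp^{n-1}$ and $\eta:=\frac12\|G(\vx)-G(\vx')\|_2$. The midpoint of $G(\vx)$ and $G(\vx')$ is a possible observation for both inputs. Hence
\[
\|\vx-\vx'\|_2\leq2e(G,\eta)\leq\sqrt\kappa\cdot\|G(\vx)-G(\vx')\|_2 .\qedhere
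\]
\end{proof}

\section{Proof of Theorem \ref{thm: activation}}\label{sec: activation}

\begin{proof}
A rectifier $\varphi$ is bounded below. Every network with activation $\varphi$ is therefore a translate of a Lipschitz map into $\R^m_+$, and Theorem \ref{thm: lower} applies to it. It remains to find networks of depth two with condition number at most $\sqrt\kappa+o(1)$. The derivative of $\varphi$ may leave $[0,1]$, as it does for GELU. We remove this effect by averaging over widely spaced biases.

\textbf{Step 1: Average the activation.}
Put $\psi:=\varphi-\sigma$ and fix $\varepsilon\in(0,1)$. Choose $T>0$ such that $|\psi'(t)|\leq\varepsilon$ for almost every $|t|\geq T$, and a positive integer $J\geq\Lip(\psi)/\varepsilon$. For $h:\R\to\R$, define
\[
\bar h(t):=\frac1J\sum_{j=1}^Jh(t+2jT),\qquad
\widetilde h(t):=\frac1J\sum_{j=1}^J\big(h(t+2jT)-h(-t-2jT)\big).
\]
For each $t$, at most one index $j$ satisfies $|t+2jT|<T$. Hence $\Lip(\bar\psi)\leq2\varepsilon$ and $\Lip(\widetilde\psi)\leq4\varepsilon$. With $\vQ$, the blocks and the vectors $\va_\tau$ of Section \ref{sec: upper}, set
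\[
H_h(\vx):=\vQ\,\widetilde h(\vx)+\sum_B\sum_{\tau\in\{-1,1\}^{|B|}}\bar h\big(\langle\va_\tau,(\vQ\vx)_B\rangle\big)\,\one_B .
\]
Then $H_\varphi=H_\sigma+H_\psi$, and $H_\varphi$ is a linear function of one layer with activation $\varphi$.

\textbf{Step 2: Estimate the two parts.}
The map $H_\psi$ is bounded. Its Lipschitz constant is at most $C\varepsilon$, where $C$ depends only on $n$ and $m$.

For $H_\sigma$, note that $\widetilde\sigma(t)-t$ is constant and that $\bar\sigma\geq\sigma$. By comparison with \eqref{eqn: F}, the coordinates of $H_\sigma$ are bounded below. Moreover, $\bar\sigma(t)-\bar\sigma(t')\leq\sigma(t-t')$. So \eqref{eqn: jensen} shows that $\vy\mapsto\sum_\tau\bar\sigma(\langle\va_\tau,\vy\rangle)$ is $c_d$-Lipschitz on $E_d$. The computation \eqref{eqn: pythagoras} then shows that $H_\sigma$ satisfies \eqref{eqn: bilip}.

It follows that the coordinates of $H_\varphi$ are bounded below, and that
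\[
\cL_{H_\varphi}\geq1-C\varepsilon,\qquad\cU_{H_\varphi}\leq\sqrt\kappa+C\varepsilon .
\]

\textbf{Step 3: Apply the last activation.}
Choose $t_0$ such that every coordinate of $H_\varphi+t_0\one$ is at least $T$ on all of $\R^n$. On $[T,\infty)$, the difference quotients of $\varphi$ lie in $[1-\varepsilon,1+\varepsilon]$. For $\varepsilon<1/C$, the depth-two network $F:=\varphi(H_\varphi+t_0\one)$ therefore satisfies
\[
\beta_F\leq\frac{(1+\varepsilon)(\sqrt\kappa+C\varepsilon)}{(1-\varepsilon)(1-C\varepsilon)} .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\end{document}
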